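# Best-of-$k$ Alignment from Small Slates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a policy can be aligned for best-of-$k$ use when each training comparison involves at most $m$ responses. The trained policy shows $k$ responses to a user from a heterogeneous population. Its loss is the largest probability with which a single competing response is preferred to all of them. The optimal worst-case loss is known to be $1/(k+1)$, but the constructions that attain it use comparisons among $k+1$ responses. We determine the optimal loss for every $m$ and $k$. With unlimited data, it is exactly the $k$-th moment of a Gauss–Radau or Gauss–Lobatto quadrature rule, and it tends to $1/\lfloor (m+1)^2/4\rfloor$ as $k$ grows. Thus slates of size $\Theta(\sqrt k)$ are necessary and sufficient for loss $O(1/k)$. With $K\ge 2k$ responses, $m\le k+1$ and $T\ge K\log^2K$ users, the minimax loss is
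$$\Theta\left(\frac1k+\frac1{m^2}+\frac1{m\log(1+T/K)}\right).$$
Our algorithm, QuEX (**Qu**adrature **EX**ponential weights), observes only the winner of each slate. Our lower bounds hold even if each slate is fully ranked.

## 1 Introduction

In learning from preference feedback, a learner presents a few options (called *arms*) to a user and is told which one the user likes best. Recommender systems and language models are commonly trained in this way.

When users disagree, a single response cannot satisfy all of them. Nash learning from human feedback (Munos et al., 2024) finds a policy that loses to any competing response with probability at most $1/2$, and no better guarantee is possible. Cai and Zheng (2026) showed how to pass this barrier at test time. The policy generates $k$ responses and the user keeps her favourite. A suitably trained policy then loses with probability at most $1/(k+1)$, which is again optimal. In social choice, such distributions are called *stable lotteries* (Cheng et al., 2020).

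This guarantee rests on knowing how users compare one response with $k$ others. Generating more responses is cheap, but annotators compare only a few at a time. For example, those of Ouyang et al. (2022) ranked between four and nine. With comparisons among $m$ responses, one can train for $m-1$ outputs and obtain loss $1/m$. Can further test-time samples be guaranteed to help, by how much, and at what cost in data? To our knowledge, the optimal loss was not known for any $3\le m\le k$, even with unlimited data.

### Our Contributions

- **The exact limit.** We determine the optimal worst-case loss $\rho(m,k)$ for all $m$ and $k$. For instance,
$$\rho(2,k)=\tfrac12,\qquad \rho(3,k)=\tfrac14+\tfrac34\,3^{-k},\qquad \rho(4,k)=\tfrac16+\tfrac23\,2^{-k}.$$
Test-time scaling keeps its $1/k$ rate until $k$ is of order $m^2$. If each user instead answers $d$ pairwise comparisons, the optimal loss is exactly $\rho(d+1,k)$.

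- **An algorithm.** QuEX attains this limit from winner feedback. It returns a single policy, which is sampled independently $k$ times.

- **The cost in data.** We determine the minimax loss up to universal constants for $T\ge K\log^2K$. Improving on the loss $1/m$ by a large factor $r$ takes a number of users that is exponential in $r$.

- **The sample complexity of stable lotteries.** For $m=k+1$ and large $K$, reaching loss $(1+\varepsilon)/(k+1)$ takes $K/\varepsilon^2$ users, up to a factor $O(\log K)$. This number does not depend on $k$.

## 2 Related Work

For $k=1$, the target policy is the maximal lottery (Fishburn, 1984), also called the von Neumann winner. Dudík et al. (2015) learn it from duels with exponential weights.

For general $k$, Cheng et al. (2020) prove that stable lotteries exist and compute them from known rankings. Charikar et al. (2025a) analyse lotteries by applying a monotone function to the quantile of a candidate. The averaging identity in our Proposition 1 is the one behind their argument, although our functions are in general neither monotone nor convex. Charikar et al. (2025b) use stable lotteries of product form, which are determined by $(k+1)$-wise data.

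The closest work is that of Cai and Zheng (2026). They formulate the alignment objective studied here, attain the optimal rate through a $(k+1)$-player game, and give guarantees for self-play. They also show that sampling repeatedly from the two-player Nash policy need not improve on $1/2$.

Small slates are known to carry information about larger ones. Chierichetti et al. (2024) show that slates of size $\Theta(\sqrt n)$ are necessary and sufficient to predict choices among $n$ items with constant error. This square root comes from polynomial approximation, as in approximate inclusion–exclusion (Linial and Nisan, 1990), and so does ours. Their method could be used to estimate all $(k+1)$-wise choice probabilities to accuracy $1/k$. With the degree bounds of Buhrman et al. (1999), that takes slates of size of order $\sqrt{k\log k}$. We need only a one-sided approximation that is accurate on average, which removes the logarithm and gives the exact value. Limits of small comparisons for other objectives appear in Halpern et al. (2024) and Gölz et al. (2025). The latter also hide one special alternative among symmetric ones.

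Winner feedback is studied in multi-dueling bandits (Saha and Gopalan, 2018). Gajane (2024) transforms the winner of a randomly drawn slate into an unbiased estimate of the shifted Borda score of Saha et al. (2021), and passes it to exponential weights (Auer et al., 2002). We use this estimation scheme with a polynomial score and a signed mixture of slate sizes. Our update uses the logarithmically biased estimates of Audibert and Bubeck (2010). Best-of-$k$ play with numerical rewards is studied as *probing* (Bhaskara et al., 2023; Guan, 2026), where the set that gives feedback is also the set that is evaluated.

Finally, the link between quadrature and one-sided approximation is classical (Bojanic and DeVore, 1966; Karlin and Studden, 1966). Moment matching on a short interval, and the logarithmic gain that goes with it, are familiar from the estimation of unseen species (Orlitsky et al., 2016; Wu and Yang, 2019).

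## 3 Problem Setting

There are $K\ge2$ arms, indexed by $[K]=\{1,\dots,K\}$. We fix a slate size $m\ge2$ and a menu size $k\ge1$. In each round $t=1,\dots,T$,

- the learner chooses a nonempty *slate* $A_t\subseteq[K]$ with $|A_t|\le m$; and
- a new user reveals her favourite arm $o_t\in A_t$.

The learner then outputs a *lottery* $\hat\Pi$, that is, a distribution over nonempty *menus* $S\subseteq[K]$ with $|S|\le k$. For a distribution $q$ on $[K]$, we write $q^{\otimes k}$ for the lottery formed by $k$ independent draws from $q$. Logarithms are natural.

### 3.1 Choice Model

A *population* $\mathcal P$ is an arbitrary distribution over strict rankings $\succ$ of $[K]$. Users are drawn independently from an unknown population. Repeating an arm does not change the winner, so a learner that must fill exactly $m$ positions can pad its slate with copies. The model includes all mixtures of Plackett–Luce models.

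### 3.2 Performance Measure: Loss Against a Challenger

We write $a\succ S$ if $a\succ b$ for every $b\in S$. This is false when $a\in S$.

**Definition 1 (Loss).** The loss of a lottery $\Pi$ and the minimax loss are
$$L(\Pi,\mathcal P)=\max_{a\in[K]}\ \Pr_{S\sim\Pi,\ \succ\sim\mathcal P}(a\succ S),\qquad V_T(K,m,k)=\inf_{\text{learner}}\ \sup_{\mathcal P}\ \mathbb E\,L(\hat\Pi,\mathcal P).$$

The maximum is inside the expectation, so the challenger may depend on the trained lottery. The quantity $V_T$ is nonincreasing in $T$.

Our algorithm works with the following surrogate for the loss.

**Definition 2 (Polynomial Borda Score).** A polynomial $\Phi(x)=\sum_{j=1}^m b_jx^j$ is *admissible* if $\Phi'(x)\ge x^k$ on $[0,1]$. For a ranking $\succ$ and a distribution $q$ with full support, let $F_q^\succ(a)=q(\{b:a\succ b\})$. The score of arm $a$ is
$$s(a;q,\succ)=\frac{\Phi\big(F_q^\succ(a)+q(a)\big)-\Phi\big(F_q^\succ(a)\big)}{q(a)}.$$

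For $\Phi(x)=x^2/2$ and uniform $q$, this is the shifted Borda score.

**Proposition 1.** *If $\Phi$ is admissible, then*
$$s(a;q,\succ)\ge F_q^\succ(a)^k=\Pr_{S\sim q^{\otimes k}}(a\succ S)\qquad\text{and}\qquad\sum_a q(a)\,s(a;q,\succ)=\Phi(1).$$

*Proof.* The score is the average of $\Phi'$ over the interval $[F_q^\succ(a),F_q^\succ(a)+q(a)]$, on which $\Phi'(x)\ge x^k\ge F_q^\succ(a)^k$. These $K$ intervals tile $[0,1]$, so the sum telescopes to $\Phi(1)-\Phi(0)=\Phi(1)$. ∎

### 3.3 The Quadrature Value

We use the following classical fact (Abramowitz and Stegun, 1964, formulas 25.4.31–32, mapped to $[0,1]$). For each $r\ge1$, there is a finitely supported probability measure $\mu_r$ on $[0,1]$ such that
$$\int f\,d\mu_r=\int_0^1f(y)\,dy\qquad\text{for every polynomial } f \text{ of degree at most } r-1,\tag{1}$$
and which has the following form.

- If $r=2n-1$, it is the *Gauss–Radau rule*. Its nodes are $1$ and $n-1$ interior points, and the mass at $1$ is $1/n^2$.
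- If $r=2n$, it is the *Gauss–Lobatto rule*. Its nodes are $0$, $1$ and $n-1$ interior points, and the mass at $1$ is $1/(n(n+1))$.

In both cases the mass at $1$ is
$$w_r=\frac1{\lfloor (r+1)^2/4\rfloor}\in\Big[\frac1{r^2},\frac4{r^2}\Big].$$

**Definition 3 (Quadrature Value).** For integers $r\ge1$ and $\kappa\ge0$, let $\rho(r,\kappa)=\int y^\kappa\,d\mu_r(y)$. Let $p_{r,\kappa}$ be the polynomial of degree at most $r-1$ that agrees with $y^\kappa$ in value at every node of $\mu_r$, and in derivative at every interior node.

These are exactly $r$ Hermite interpolation conditions, so $p_{r,\kappa}$ is well defined.

**Proposition 2.** *We have $p_{r,\kappa}(y)\ge y^\kappa$ on $[0,1]$ and $\int_0^1p_{r,\kappa}=\rho(r,\kappa)$. Moreover,*
$$\max\Big\{\frac1{\kappa+1},\,w_r\Big\}\le\rho(r,\kappa)\le\frac1{\kappa+1}+w_r,$$
*and $\rho(r,\kappa)=1/(\kappa+1)$ if and only if $r\ge\kappa+1$.*

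*Proof.* List the nodes as $z_1,\dots,z_r$, with interior nodes repeated twice and $z_r=1$. The polynomial $\omega(y)=\prod_{i<r}(y-z_i)$ is nonnegative on $[0,1]$. Write $p=p_{r,\kappa}$.

By the Hermite remainder formula, $y^\kappa-p(y)$ equals $(y-1)\omega(y)/r!$ times the $r$-th derivative of $y^\kappa$ at some point of $[0,1]$. Hence $p(y)\ge y^\kappa$. By (1) and interpolation, $\int_0^1p=\int p\,d\mu_r=\rho(r,\kappa)$. It follows that $\rho(r,\kappa)\ge1/(\kappa+1)$. Equality holds exactly when $p(y)\equiv y^\kappa$, that is, when $\kappa\le r-1$. The atom at $1$ gives $\rho(r,\kappa)\ge w_r$.

The upper bound is trivial for $r=1$. For $r\ge2$, let $g$ be the Hermite interpolant of $f(y)=y^\kappa/(1-y)$ at $z_1,\dots,z_{r-1}$. It has degree at most $r-2$. All derivatives of $f$ are nonnegative on $[0,1)$, and $\omega\ge0$, so the remainder formula gives $g\le f$ there. By (1),
$$\rho(r,\kappa)-w_r=\int(1-y)g(y)\,d\mu_r(y)=\int_0^1(1-y)g(y)\,dy\le\int_0^1y^\kappa\,dy=\frac1{\kappa+1}.\qquad∎$$

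## 4 Our Algorithm and Performance Guarantee

QuEX first builds an admissible polynomial with Procedure 2. In each round, it picks a monomial of this polynomial at random and draws as many arms as the degree of the monomial. The weight of the winner rises if the coefficient is positive and falls if it is negative. The order $r$ trades the limiting loss against the variance of the estimates.

> **Algorithm 1: QuEX**
>
> **Input:** $K,T,m,k$; an order $r\in[m]$ with $\lfloor m/r\rfloor\le k+1$; parameters $\gamma\in(0,\frac12]$ and $\theta\in(0,\frac\gamma2]$.
>
> **Initialize:** Obtain $\Phi(x)=\sum_{j=1}^m b_jx^j$ from Procedure 2. Set $B=\sum_j|b_j|$, $\eta=\theta/(BK)$ and $\tilde q_1(a)=1/K$ for all $a$.
>
> **For** $t=1,\dots,T$:
>
> 1. Set $q_t(a)=(1-\gamma)\tilde q_t(a)+\gamma/K$.
> 2. Draw $j_t\in[m]$ with $\Pr(j_t=j)=|b_j|/B$.
> 3. Form $A_t$ from $j_t$ independent draws from $q_t$, and observe the winner $o_t$.
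> 4. Set $\hat s_t(a)=B\,\mathrm{sgn}(b_{j_t})\,\mathbb 1(o_t=a)/q_t(a)$ for all $a$.
> 5. Set $\tilde q_{t+1}(a)\propto\tilde q_t(a)/(1-\eta\hat s_t(a))$.
>
> **Output:** $\hat\Pi=\bar q^{\otimes k}$, where $\bar q=\frac1T\sum_tq_t$.

> **Procedure 2: the polynomial for $(m,k,r)$**
>
> Set $h=\lfloor m/r\rfloor$ and $\kappa=\lfloor(k+1)/h\rfloor-1$.
>
> **Return** $\displaystyle\Phi(x)=\frac1h\int_0^{x^h}p_{r,\kappa}(y)\,dy$.

The update is well defined because $|\eta\hat s_t(a)|\le\theta/\gamma\le1/2$.

For example, $m=k=r=3$ gives $\Phi(x)=\frac59x^3-\frac7{18}x^2+\frac19x$. Winning among three draws is rewarded and winning among two is penalized. The limiting guarantee is $\Phi(1)=5/18$, whereas rewarding wins among three draws alone guarantees $1/3$.

**Theorem 1.** *Let $\Lambda=(K\log K)/T$. With the parameters given in Section 5.1, QuEX satisfies the following for every population $\mathcal P$.*

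*(a) If $\Lambda\le1/8$, then*
$$\mathbb E\,L(\hat\Pi,\mathcal P)\le\rho(m,k)\big(1+8\cdot6^m\sqrt{m\Lambda}\big).$$

*(b) If $m\le k+1$, then for a universal constant $C$,*
$$\mathbb E\,L(\hat\Pi,\mathcal P)\le C\left(\frac1k+\frac1{m^2}+\frac1{m\log(1+1/\Lambda)}\right).$$

*(c) If $m=k+1$ and $\Lambda\le1/64$, then*
$$\mathbb E\,L(\hat\Pi,\mathcal P)\le\frac{1+12\sqrt\Lambda}{k+1}.$$

Section 6 gives a corresponding lower bound for each part.

## 5 Mathematical Analysis

We need four lemmas, whose proofs are in the Appendix. Let $\mathbb E_t$ denote expectation given everything before round $t$, and define
$$s_t(a)=\mathbb E_{\succ\sim\mathcal P}\,s(a;q_t,\succ).$$

**Lemma 1.** *The polynomial returned by Procedure 2 is admissible and satisfies*
$$\Phi(1)\le\frac2{k+1}+\frac8{mr},\qquad \Phi(1)\le B\le6^r\,\Phi(1).$$
*If $r=m$, then $\Phi(1)=\rho(m,k)$.*

Lemma 1 combines Proposition 2 with Markov's inequality for derivatives of polynomials. Because of the substitution $y=x^h$, the bound on $B$ is exponential only in $r$.

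**Lemma 2.** *For all $t$ and $a$, $\mathbb E_t\,\hat s_t(a)=s_t(a)$.*

The next lemma controls the second moment $\sum_aq_t(a)\hat s_t(a)^2=B^2/q_t(o_t)$.

**Lemma 3.** *We have $\mathbb E_t[1/q_t(o_t)]\le K\min\{m,1/\gamma\}$. If all $b_j\ge0$, then also $\mathbb E_t[1/q_t(o_t)]=\frac1B\sum_as_t(a)$.*

The scores $s_t$ depend on the learner's own random choices, so we need a bound that holds for all arms simultaneously.

**Lemma 4.**
$$\mathbb E\max_a\sum_{t=1}^Ts_t(a)\le\frac{2\log K}\eta+\sum_{t=1}^T\mathbb E\sum_a\tilde q_t(a)\big(s_t(a)+2\eta\,\hat s_t(a)^2\big).$$

Lemma 4 follows from the usual potential argument and one supermartingale for each arm.

### 5.1 Proof of Theorem 1

Define
$$G=\frac1T\,\mathbb E\max_a\sum_ts_t(a),\qquad U=\frac1{KT}\sum_t\mathbb E\frac1{q_t(o_t)}.$$
The map $q\mapsto F_q^\succ(a)$ is linear. Jensen's inequality and Proposition 1 therefore give
$$F_{\bar q}^\succ(a)^k\le\frac1T\sum_tF_{q_t}^\succ(a)^k\le\frac1T\sum_ts(a;q_t,\succ)$$
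for every $a$ and $\succ$. Hence $\mathbb E\,L(\hat\Pi,\mathcal P)\le G$. This step uses the convexity of $x^k$ and needs no convexity of $\Phi'$.

We have $s_t\ge0$ and $\tilde q_t\le q_t/(1-\gamma)$. Proposition 1 then gives $\sum_a\tilde q_t(a)s_t(a)\le\Phi(1)/(1-\gamma)$. Similarly, $\sum_a\tilde q_t(a)\hat s_t(a)^2\le B^2/((1-\gamma)q_t(o_t))$. Substituting these bounds and $\eta=\theta/(BK)$ into Lemma 4 yields
$$G\le\frac{2B\Lambda}\theta+\frac{\Phi(1)+2\theta BU}{1-\gamma}.\tag2$$

**Part (a).** Take $r=m$, $\theta=\sqrt{\Lambda/m}\le1/4$ and $\gamma=2\theta$. Then $1/(1-\gamma)\le1+4\theta\le2$, and $U\le m$ by Lemma 3. Using $\Phi(1)\le B$ and $m\ge2$ in (2),
$$G\le2B\sqrt{m\Lambda}+\Phi(1)+4\theta B+4\theta Bm\le\Phi(1)+8B\sqrt{m\Lambda}.$$
Lemma 1 gives $\Phi(1)=\rho(m,k)$ and $B\le6^m\rho(m,k)$.

**Part (b).** Take $\gamma=1/2$ and $\theta=\min\{1/4,\sqrt\Lambda/2\}$. Then $U\le2$ by Lemma 3, and (2) gives
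$$G\le B\max\{8\Lambda,4\sqrt\Lambda\}+2\Phi(1)+8\theta B\le2\Phi(1)+8B(\sqrt\Lambda+\Lambda).\tag3$$

If $\Lambda>1$, take $r=1$. Then $\Phi(x)=x^m/m$, and (3) gives
$$G\le\frac{18\Lambda}m\le\frac{18}{m\log(1+1/\Lambda)}.$$

If $\Lambda\le1$, take the largest $r\in[m]$ with $36^{r-1}\Lambda\le1$. By Lemma 1, $B\sqrt\Lambda\le6\Phi(1)$, so
$$G\le98\,\Phi(1)\le98\Big(\frac2{k+1}+\frac8{mr}\Big).$$
Either $r=m$, or $1/\Lambda<36^r$ and thus $\log(1+1/\Lambda)\le4r$. In both cases $1/r\le1/m+4/\log(1+1/\Lambda)$, which proves the claim.

**Part (c).** Take $r=m$, so that $\Phi(x)=x^{k+1}/(k+1)$ and $B=\Phi(1)=1/(k+1)$. The second statement of Lemma 3 gives $BU\le G$. With $\theta=\sqrt\Lambda\le1/8$ and $\gamma=2\theta$, inequality (2) implies $(1-2\theta)G\le2\theta B+B+2\theta G$. Hence
$$G\le B\,\frac{1+2\theta}{1-4\theta}\le B(1+12\theta).\qquad∎$$

### 5.2 Changing Populations and Large Response Spaces

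**Changing populations.** The bounds on $G$ did not use stationarity. Suppose that an adversary chooses the population $\mathcal P_t$ from the history before round $t$, and define $s_t$ with $\mathcal P_t$. All three bounds of Theorem 1 then hold for the online loss
$$\mathbb E\max_a\frac1T\sum_t\Pr_{S\sim q_t^{\otimes k},\ \succ\sim\mathcal P_t}(a\succ S).$$

**Large response spaces.** Suppose that users arrive with i.i.d. prompts $x$, and that challengers come from a finite class $\mathcal C$ of at least two policies. Assume that $\pi(a|x)\le C_0\,\pi_0(a|x)$ for all $\pi\in\mathcal C$, where $\pi_0$ is a reference policy with full support. Keep the weights $\tilde q_t$ on $\mathcal C$, take $\eta=\theta/(BC_0)$, and set
$$q_t=(1-\gamma)\sum_\pi\tilde q_t(\pi)\,\pi+\gamma\pi_0,\qquad\hat s_t(\pi)=B\,\mathrm{sgn}(b_{j_t})\frac{\pi(o_t|x_t)}{q_t(o_t|x_t)}.$$
By Lemma 2, applied at each prompt, $\hat s_t(\pi)$ is unbiased for the average score of $\pi$. Again $|\eta\hat s_t|\le1/2$, so Lemma 4 holds with $\log|\mathcal C|$ in place of $\log K$. Moreover,
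$$\sum_\pi\tilde q_t(\pi)\hat s_t(\pi)^2\le\frac{B^2C_0}{1-\gamma}\cdot\frac{\pi_0(o_t|x_t)}{q_t(o_t|x_t)},$$
and the last ratio has mean at most $\min\{m,1/\gamma\}$, as in Lemma 3. Thus (2) and parts (a) and (b) hold against challengers in $\mathcal C$, with $\Lambda=(C_0\log|\mathcal C|)/T$. The number of responses no longer appears.

## 6 Lower Bound

In this section the learner may observe the user's full ranking of each slate. It may also output any lottery, of product form or not.

Fix a probability measure $\mu$ on $[0,1]$. In the population $\mathcal P_a$, a user ranks the arms by independent utilities. The utility of arm $a$ has law $\mu$, and all other utilities are uniform on $[0,1]$. Ties have probability zero. In $\mathcal P_0$, all utilities are uniform. If $a\notin S$, then $a\succ S$ has probability $\int x^{|S|}d\mu$ under $\mathcal P_a$. Therefore
$$L(\Pi,\mathcal P_a)\ge\Pi(a\notin S)\int x^k\,d\mu(x).\tag4$$

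Consider a slate of size $n$ that contains $a$. Under $\mathcal P_a$, the number of its arms ranked above $a$ has the law $\nu_n$ of a $\mathrm{Binomial}(n-1,1-X)$ variable with $X\sim\mu$. Under $\mathcal P_0$, it has the uniform law $u_n$ on $\{0,\dots,n-1\}$. Define
$$D(\mu)=\max_{n\le m}\mathrm{KL}(u_n\,\|\,\nu_n).$$
Let $\mathbb P_a$ and $\mathbb P_0$ be the laws of the whole interaction, including the output, under $\mathcal P_a$ and $\mathcal P_0$.

**Lemma 5.** *For every learner, $\frac1K\sum_a\mathrm{TV}(\mathbb P_0,\mathbb P_a)\le\sqrt{mTD(\mu)/(2K)}$. Consequently,*
$$V_T(K,m,k)\ge\left(1-\frac kK-\sqrt{\frac{mTD(\mu)}{2K}}\right)\int x^k\,d\mu(x).$$

So we want a measure that has a large atom at $1$ and is hard to distinguish from the uniform one.

**Lemma 6.** *We have $D(\mu_m)=0$. Moreover, for every $r\in[m]$ there is a probability measure $\mu$ with*
$$\mu(\{1\})\ge\frac1{16mr}\qquad\text{and}\qquad D(\mu)\le\frac{e^{-r}}{32m}.$$

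The second measure replaces the uniform law on a short interval next to $1$ with a rescaled copy of $\mu_r$. Both lemmas are proved in the Appendix.

**Theorem 2.** *The following bounds hold even when slates are fully ranked.*

*(a) For all $K$ and $T$,*
$$V_T(K,m,k)\ge\Big(1-\frac kK\Big)\rho(m,k).$$

*(b) If $K\ge2k$, then for a universal constant $c>0$,*
$$V_T(K,m,k)\ge c\,\min\left\{1,\ \frac1k+\frac1{m^2}+\frac1{m\log(1+T/K)}\right\}.$$

*(c) If $m=k+1$ and $T\ge K\ge8k$, then*
$$V_T(K,m,k)\ge\frac1{k+1}\Big(1-\frac{8k}K\Big)\Big(1+\frac1{32}\sqrt{\frac KT}\Big).$$

*Proof.* **Part (a).** Apply Lemma 5 with $\mu=\mu_m$, for which $D(\mu)=0$.

**Part (b).** Part (a) and Proposition 2 give $V_T\ge\frac12\max\{1/(k+1),1/m^2\}$. Let $\ell=\log(1+T/K)$. It remains to bound $V_T$ below by a constant multiple of $\min\{1,1/(m\ell)\}$. By Lemma 5 and $K\ge2k$,
$$D(\mu)\le\frac K{32mT}\quad\Longrightarrow\quad V_T\ge\frac38\,\mu(\{1\}).\tag5$$

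Suppose that $T<K$. Take $\mu=(1-\lambda)\mathrm{Unif}[0,1]+\lambda\delta_1$ with $\lambda=\min\{1/2,K/(64mT)\}$. Then $\nu_n\ge(1-\lambda)u_n$, so $D(\mu)\le-\log(1-\lambda)\le2\lambda$ and (5) applies. Since $\ell\ge T/(2K)$, we have $\lambda\ge\min\{1/2,1/(128m\ell)\}$.

Suppose that $T\ge K$. If $\ell>m$, the bound $V_T\ge1/(2m^2)$ suffices. Otherwise let $r=\lceil\ell\rceil$, so that $r\le\min\{m,2\ell\}$ and $e^{-r}\le K/T$. Lemma 6 and (5) give $V_T\ge\frac38\cdot\frac1{32m\ell}$.

**Part (c).** Take $\mu=(1-\lambda)\mathrm{Unif}[0,1]+\lambda\delta_1$ with $\lambda=\frac1{8m}\sqrt{K/T}$. Then $\nu_n=(1-\lambda)u_n+\lambda\delta_0$. Bounding KL by the $\chi^2$ divergence,
$$\mathrm{KL}(u_n\|\nu_n)\le\frac{n\lambda^2}{1-\lambda}\,\|\delta_0-u_n\|_2^2\le2m\lambda^2=\frac K{32mT}.$$
The average total variation distance in Lemma 5 is thus at most $1/8$.

Let $E_a$ be the event that $\hat\Pi(a\in S)\le8k/K$. For any output, it fails for at most $K/8$ arms. Hence $\frac1K\sum_a\mathbb P_a(E_a)\ge3/4$. On $E_a$, inequality (4) gives
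$$L(\hat\Pi,\mathcal P_a)\ge\Big(1-\frac{8k}K\Big)\frac{1+k\lambda}{k+1}.$$

Outside $E_a$, use a uniformly random challenger other than $a$. It avoids $S$ with probability at least $1-k/(K-1)\ge1-8k/K$. Since $\mathcal P_a\ge(1-\lambda)\mathcal P_0$, we obtain
$$L(\hat\Pi,\mathcal P_a)\ge\Big(1-\frac{8k}K\Big)\frac{1-\lambda}{k+1}.$$
Averaging over $a$ gives $(k+1)V_T\ge(1-8k/K)\big(1+(3k-1)\lambda/4\big)$. The claim follows from $3k-1\ge k+1=m$. ∎

The theorem also holds for mixtures of Plackett–Luce models. These are dense among all populations, and moving the population by $\delta$ in total variation changes a learner's expected loss by at most $(T+1)\delta$.

**Corollary 1.**

*(a) For all $m\ge2$ and $k\ge1$,*
$$\sup_K\lim_{T\to\infty}V_T(K,m,k)=\rho(m,k).$$
*This value is $O(1/k)$ if and only if $m=\Omega(\sqrt k)$. It is at most $(1+\varepsilon)/(k+1)$ once $m\ge2\sqrt{(k+1)/\varepsilon}$.*

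*(b) If $m\le k+1$, $K\ge2k$ and $T\ge K\log^2K$, then*
$$V_T(K,m,k)=\Theta\left(\frac1k+\frac1{m^2}+\frac1{m\log(1+T/K)}\right).$$

*(c) Let $m=k+1$, $\varepsilon\le1/100$ and $K\ge8k/\varepsilon$. To reach expected loss $(1+\varepsilon)/(k+1)$, it is necessary to have $\Omega(K/\varepsilon^2)$ users and sufficient to have $O(K\log K/\varepsilon^2)$.*

*(d) Suppose instead that each user answers at most $d$ adaptively chosen pairwise comparisons according to her ranking. Then the limit in (a) equals $\rho(d+1,k)$.*

*Proof.* Parts (a)–(c) combine the corresponding parts of Theorems 1 and 2, together with Proposition 2. For (b), put $z=T/K\ge\log^2K$. Then
$$\log(1+1/\Lambda)\ge\log(1+\sqrt z)\ge\tfrac12\log(1+z).$$
The displayed rate is also bounded by a constant in this range, so the minimum with $1$ can be dropped. For (c), monotonicity in $T$ covers $T<K$.

For (d), a learner can find the winner of $d+1$ arms with $d$ comparisons, which gives the upper bound. For the lower bound, take $\mu=\mu_{d+1}$ and fix the learner's randomness and history. Any possible transcript of one user is an event specified by at most $d$ inequalities between utilities. Its probability factors over the connected components of the comparison graph. Each component has at most $d+1$ arms, so its ranking is uniform under $\mathcal P_a$, because $\nu_n=u_n$ for $n\le d+1$. Hence $\mathbb P_a=\mathbb P_0$ for all $a$. Averaging (4) over $a$ gives the lower bound $(1-k/K)\rho(d+1,k)$. ∎

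## 7 Concluding Remarks

We have determined how the size of training comparisons limits test-time scaling for a heterogeneous population. Comparisons among $m$ responses support the rate $1/k$ for menus of size up to order $m^2$. With $T$ users, they support it up to order $m\min\{m,\log(1+T/K)\}$. Ranking a whole slate improves neither the exact limit nor, in the range of Corollary 1(b), the order of the finite-sample loss.

Our bounds leave a factor $\log K$ in the number of users. It affects the order of the loss only when $T<K\log^2K$, and it also appears in Corollary 1(c). We have not optimized the universal constants. Two further questions are the exact limit when $K$ is comparable to $k$, and the exact limit when the challenger may also offer several responses.

# Appendix

## A Proof of Lemma 1

The condition $h\le k+1$ ensures that $\kappa\ge0$. The polynomial $\Phi$ vanishes at $0$ and has degree at most $hr\le m$. By Proposition 2 and $h(\kappa+1)\le k+1$,
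$$\Phi'(x)=x^{h-1}p_{r,\kappa}(x^h)\ge x^{h(\kappa+1)-1}\ge x^k\qquad\text{on }[0,1].$$
So $\Phi$ is admissible. Since $\lfloor z\rfloor\ge z/2$ for $z\ge1$,
$$\Phi(1)=\frac{\rho(r,\kappa)}h\le\frac1{h(\kappa+1)}+\frac4{hr^2}\le\frac2{k+1}+\frac8{mr}.$$
If $r=m$, then $h=1$ and $\kappa=k$, so $\Phi(1)=\rho(m,k)$. Also, $\Phi(1)=\sum_jb_j\le B$.

For the upper bound on $B$, write $\Phi(x)=\Psi(x^h)$. The polynomial $\Psi$ has degree at most $r$ and the same nonzero coefficients as $\Phi$. It is nondecreasing on $[0,1]$, so $0\le\Psi\le\Phi(1)$ there.

Let $\mathsf T_r$ be the Chebyshev polynomial of degree $r$. V. A. Markov's inequality (see Rivlin, 1990) states that every polynomial $f$ of degree at most $r$ satisfies
$$\max_{[-1,1]}|f^{(j)}|\le\mathsf T_r^{(j)}(1)\max_{[-1,1]}|f|.$$
After rescaling the interval, this gives $|\Psi^{(j)}(0)|\le2^j\,\mathsf T_r^{(j)}(1)\,\Phi(1)$. Therefore
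$$B=\sum_{j=1}^r\frac{|\Psi^{(j)}(0)|}{j!}\le\Phi(1)\sum_{j=0}^r\frac{2^j\,\mathsf T_r^{(j)}(1)}{j!}=\Phi(1)\,\mathsf T_r(3).$$
Finally, $\mathsf T_r(3)=\frac12\big((3+\sqrt8)^r+(3-\sqrt8)^r\big)\le6^r$. ∎

## B Proof of Lemma 2

Condition on the past, on the user's ranking $\succ$, and on $j_t=j$. Write $F=F_{q_t}^\succ(a)$. Arm $a$ wins exactly when no draw is ranked above $a$ and not all draws are ranked below $a$. This has probability $(F+q_t(a))^j-F^j$. Averaging over $j_t$,
$$\mathbb E_t[\hat s_t(a)\mid\,\succ]=\sum_{j=1}^mb_j\,\frac{(F+q_t(a))^j-F^j}{q_t(a)}=s(a;q_t,\succ).$$
Averaging over $\succ$ proves the lemma. ∎

## C Proof of Lemma 3

The bound $K/\gamma$ follows from $q_t\ge\gamma/K$. An arm can win only if it is drawn, so $\mathbb E_t\,\mathbb 1(o_t=a)\le m\,q_t(a)$. Dividing by $q_t(a)$ and summing over $a$ gives the bound $mK$.

If all $b_j\ge0$, then $\sum_a\hat s_t(a)=B/q_t(o_t)$, and Lemma 2 gives the stated identity. ∎

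## D Proof of Lemma 4

Define
$$M(a)=\prod_{t=1}^T(1-\eta\hat s_t(a))\,e^{\eta s_t(a)},\qquad Z_t=\sum_a\frac{\tilde q_t(a)}{1-\eta\hat s_t(a)}.$$
Each factor of $M(a)$ is positive. By Lemma 2, its conditional mean is $(1-\eta s_t(a))e^{\eta s_t(a)}\le1$. Hence $\mathbb E\,M(a)\le1$.

Unrolling the update gives
$$1\ge\tilde q_{T+1}(a)=\frac1K\prod_t\frac1{(1-\eta\hat s_t(a))Z_t}.$$
It follows that, for every $a$,
$$\exp\Big(\eta\sum_ts_t(a)\Big)\le K\,M(a)\prod_tZ_t\le K\Big(\sum_{a'}M(a')\Big)\prod_tZ_t.$$
Take logarithms, maximize over $a$, and take expectations. Jensen's inequality gives $\mathbb E\log\sum_{a'}M(a')\le\log K$, so
$$\eta\,\mathbb E\max_a\sum_ts_t(a)\le2\log K+\sum_t\mathbb E\log Z_t.$$
For $|z|\le1/2$ we have $1/(1-z)\le1+z+2z^2$. Thus
$$\log Z_t\le Z_t-1\le\sum_a\tilde q_t(a)\big(\eta\hat s_t(a)+2\eta^2\hat s_t(a)^2\big).$$
Applying Lemma 2 to the linear term and dividing by $\eta$ completes the proof. ∎

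## E Proof of Lemma 5

A slate that does not contain $a$ is ranked uniformly under both $\mathcal P_0$ and $\mathcal P_a$. Now consider a slate of size $n$ that contains $a$. Under both populations, the other arms are exchangeable, so their order is uniform given the position of $a$. The divergence between the two laws of the ranking is therefore $\mathrm{KL}(u_n\|\nu_n)\le D(\mu)$.

Let $N_a$ be the number of slates that contain $a$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le D(\mu)\,\mathbb E_{\mathbb P_0}N_a$, and $\sum_aN_a\le mT$. By the inequalities of Pinsker and Jensen,
$$\frac1K\sum_a\mathrm{TV}(\mathbb P_0,\mathbb P_a)\le\sqrt{\frac1{2K}\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)}\le\sqrt{\frac{mTD(\mu)}{2K}}.$$

Every lottery satisfies $\frac1K\sum_a\hat\Pi(a\notin S)\ge1-k/K$, and each $\hat\Pi(a\notin S)$ lies in $[0,1]$. Hence
$$\frac1K\sum_a\mathbb E_{\mathbb P_a}\hat\Pi(a\notin S)\ge1-\frac kK-\sqrt{\frac{mTD(\mu)}{2K}}.$$
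Combining this with (4) proves the second claim. ∎

## F Proof of Lemma 6

For $n\le m$, each probability $\nu_n(i)$ is the integral under $\mu$ of a polynomial of degree $n-1\le m-1$. The probability $u_n(i)$ is the integral of the same polynomial under the uniform law. By (1), the choice $\mu=\mu_m$ gives $\nu_n=u_n$, so $D(\mu_m)=0$.

For the second claim, let $\tau=r/(16m)$. Let $\mu$ be Lebesgue measure on $[0,1-\tau]$ plus $\tau$ times the law of $1-\tau+\tau Y$, where $Y\sim\mu_r$. Then
$$\mu(\{1\})=\tau w_r\ge\frac\tau{r^2}=\frac1{16mr}.$$
The signed measure $\sigma=\mu-\mathrm{Unif}[0,1]$ is supported on $[1-\tau,1]$ and satisfies $|\sigma|([0,1])\le2\tau$. By (1), it annihilates all polynomials of degree less than $r$.

Fix $n\le m$ and $\phi:\{0,\dots,n-1\}\to[-1,1]$. Let $f(y)=\mathbb E\,\phi(\mathrm{Binomial}(n-1,y))$. If $r\ge n$, then $f^{(r)}=0$. Otherwise, with $\Delta$ denoting the forward difference,
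$$f^{(r)}(y)=(n-1)(n-2)\cdots(n-r)\ \mathbb E\big[(\Delta^r\phi)(\mathrm{Binomial}(n-1-r,y))\big].$$
In both cases $|f^{(r)}|\le(2m)^r$ on $[0,1]$. On $[0,\tau]$, the function $f$ therefore differs from its Taylor polynomial of degree $r-1$ at $0$ by at most
$$\frac{(2m\tau)^r}{r!}=\frac{(r/8)^r}{r!}\le\Big(\frac e8\Big)^r\le e^{-r}.$$
It follows that $\big|\int f(1-x)\,d\sigma(x)\big|\le2\tau e^{-r}$. Taking the supremum over $\phi$,
$$\|\nu_n-u_n\|_1\le\frac{re^{-r}}{8m}\le\frac1{2m}.$$
In particular, $\nu_n(i)\ge1/n-1/(2m)\ge1/(2m)$ for every $i$. Using $r^2\le e^r$, we conclude that
$$\mathrm{KL}(u_n\|\nu_n)\le\sum_i\frac{(u_n(i)-\nu_n(i))^2}{\nu_n(i)}\le2m\Big(\frac{re^{-r}}{8m}\Big)^2\le\frac{e^{-r}}{32m}.\qquad∎$$
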